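\documentclass[11pt]{article}
\usepackage{fullpage,mathpazo,amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\let\P\relax\newcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\rr}{\mathcal{R}}
\newcommand{\xx}{\mathcal{X}}
\newcommand{\yy}{\mathcal{Y}}
\newcommand{\ee}{\mathcal{E}}
\newcommand{\la}{\lambda}
\newcommand{\de}{\delta}
\newcommand{\ka}{\kappa}
\newcommand{\eps}{\epsilon}
\newcommand{\h}[1]{\widehat{#1}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{thm}[lem]{Theorem}

\title{\bf Multiclass learning without separation:\\ minimax rates with no bias-variance trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a hard-margin condition, regularized classifiers can have zero bias at a fixed level of regularization. The known explanation requires the classes to be separated in the input space. We prove that the phenomenon persists when the classes touch along smooth boundaries and meet at junctions. For every small enough regularization parameter, independent of the sample size $n$, a convex penalty on the logarithm of the distance to the decision boundary has zero bias and attains the minimax rate $n^{-2/(d+1)}$ in dimension $d$. Neither smoothness of the conditional probabilities nor a bound on the size of the hypothesis class is needed. We also characterize the penalties of this distance that are consistent at a fixed parameter, uniformly over hypothesis classes. The usual ones are not, and no tuning makes them uniformly rate optimal.
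\end{abstract}

\section{Introduction}

Classical theory asks that regularization be relaxed as the sample grows, at a speed that balances bias and variance. Vigogna, Meanti, De Vito and Rosasco \cite{source} pointed out that classification can escape this prescription. Suppose the most likely class beats every other class by a fixed amount, which is the \emph{hard-margin} condition. A regularized solution that is uniformly close to the target function then has the same decisions as the Bayes rule. The bias vanishes at a positive regularization parameter $\la$, and the remaining error decays exponentially. Their multiclass analysis extends a line of results on exponential rates \cite{KB,AT,PRB,NS,CRB}, later continued for support vector machines \cite{CV}.

This explanation has a limited scope. A continuous function cannot pass from one decision to another while keeping a gap between its two best guesses. Hence, for continuous estimators, the argument applies only if the classes do not touch. In that case there is no boundary to locate, and one may suspect that the absence of a trade-off is due to separation rather than to the margin.

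We show that separation is not needed. We let the classes share $C^2$ boundaries, and we let three or more of them meet, as they typically do for a linear multiclass rule. We consider penalties $\int\psi(m_c(x))\,dx$, where $m_c(x)$ is the distance from $x$ to the decision boundary of the classifier $c$, together with their convex extensions. Our results are the following.
\begin{itemize}
\item For $\psi(t)=\log(1/t)$ and every fixed $\la\le\la_*$, the bias is zero and the excess risk is of order $n^{-2/(d+1)}$, which is minimax optimal. The bound holds for every hypothesis class containing the Bayes rule, including the class of all measurable functions (Theorem~\ref{thm:main}). Away from the boundary, convergence is exponential (Theorem~\ref{thm:exp}).
\item A penalty is consistent at fixed $\la$, uniformly over such hypothesis classes, if and only if $\psi$ is unbounded and $\psi(t)-\psi(2t)$ is bounded (Theorem~\ref{thm:iff}).
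\item Even if $\psi$ is allowed to change arbitrarily with $n$, a uniform minimax rate forces its limits to have these two properties (Theorem~\ref{thm:tuning}). This rules out the step profile of robustness penalties \cite{trades}, the hinge profile of margin maximization \cite{mma}, and inverse powers, however they are tuned.
\end{itemize}

The rate $n^{-2/(d+1)}$ is classical for smooth boundaries, where it is obtained by minimizing the 0-1 loss over suitable classes of sets \cite{MT95,MT99}. Adaptive versions use a penalty that decreases with $n$ \cite{TvdG}. On the convex side, graph total variation is consistent for two classes when $\la\to0$ at a suitable speed \cite{GTM}. Adversarial training amounts to a nonlocal perimeter penalty \cite{BGM}, whose minimizers approach the Bayes rule as the radius goes to zero \cite{MMS}.

Several of our ingredients come from earlier work. Chan and Esedo\=glu \cite{CE} showed that total variation with an $L^1$ loss leaves a noiseless smooth shape unchanged at a positive $\la$, and this is the mechanism we use to remove the bias. Penalties on the distance to a boundary, and their convex extension for two classes, appear in \cite{BKLMP,CMP}. The multiclass extension is the usual relaxation of hypergraph multiway cut \cite{ChE}. Unions of balls were used in set estimation in \cite{walther}. The new difficulty is at the junctions, where a penalty can underfit or overfit at every scale. To our knowledge, both the role of the logarithm and the three results above are new.

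Section~\ref{sec:setting} describes the problem and the estimators. Section~\ref{sec:analysis} proves the upper bounds. Section~\ref{sec:example} proves the lower bounds and the converse statements on one example, and Section~\ref{sec:conclusions} lists what remains open.

\paragraph{Notation.}
$B(x,s)$ is the open Euclidean ball, $|E|$ is the Lebesgue measure of $E$, and $\I$ denotes indicators. The positive constants $c,C$ may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. Constants depend only on $d$, $T$ and the quantities in assumptions \ref{it:density} and \ref{it:regular} below. They never depend on $n$, $\de$, $\la$ or $\psi$. Probabilities and expectations of suprema are understood as outer ones.

\section{Setting}\label{sec:setting}

Let $\xx\subset(-1,1)^d$ be open, with $d\ge2$, and let $\yy=\{1,\dots,T\}$, with $T\ge2$. We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in\xx\times\yy$. We write $\mu$ for the law of $X$ and $\rho(y\mid x)$ for the conditional probabilities. The risk of a classifier $c$ is $\rr(c)=\P\{c(X)\ne Y\}$. Its minimum $\rr_*$ is attained by the Bayes rule $c_*$. We make three assumptions.
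\begin{enumerate}[label=\textnormal{(\roman*)}]
\item\label{it:margin} \emph{Hard margin.} For some $\de>0$, almost surely, $\rho(c_*(X)\mid X)-\rho(y\mid X)\ge\de$ for all $y\ne c_*(X)$.
\item\label{it:density} \emph{Density.} $\mu$ has a density between $p_0>0$ and $p_1<\infty$ on $\xx$.
\item\label{it:regular} \emph{Transversal boundaries.} There are $C^2$ functions $g_1,\dots,g_T,\phi_1,\dots,\phi_q$ on $\R^d$ such that $\xx=\{\min_j\phi_j>0\}$, $\overline\xx=\{\min_j\phi_j\ge0\}$, and $c_*(x)$ maximizes $g_y(x)$ for every $x\in\xx$. Let $\Phi_y$ be the family formed by the $\phi_j$ and the $g_y-g_{y'}$, $y'\ne y$, and let $K_y$ be the set where all its members are nonnegative. At each point of $K_y$, the members of $\Phi_y$ that vanish have nonzero and pairwise non-parallel gradients.
\end{enumerate}
The scores $g_y$ only describe the decision regions, and $\rho$ is merely measurable. By Sard's theorem, $C^\infty$ scores on a ball or a cube satisfy \ref{it:regular} after adding almost any constants to them. By compactness, there is $\eps_0\in(0,1)$ with the following property: at each point of $K_y$, the members of $\Phi_y$ with value at most $\eps_0$ have gradients of norm at least $\eps_0$, and the angle between any two of these gradients has sine at least $\eps_0$. Our constants depend on \ref{it:regular} through $q$, $\eps_0$ and the $C^2$ norms on $[-2,2]^d$.

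As in \cite{MPRS,source}, we encode the classes as the vertices of a simplex $\Delta$, and we use barycentric coordinates on it. A hypothesis is a Borel function $f=(f^y)_{y\in\yy}:\xx\to\Delta$, so $f^y\ge0$ and $\sum_yf^y=1$. Its decision $Df(x)$ is the index of a largest coordinate. Classifiers are identified with vertex-valued hypotheses, and $f_*$ corresponds to $c_*$. We use the loss $1-f^y(x)$, which is a multiple of the hinge loss on the simplex.

The \emph{geometric margin} $m_c(x)$ of a classifier $c$ is the radius of the largest ball centered at $x$ and contained in $\xx$ on which $c$ is constant. A \emph{profile} is a function $\psi(t)=\pi((t,1])$, where $\pi$ is a measure on $(0,1]$ with $\int s\,\pi(ds)<\infty$. Equivalently, $\psi$ is non-increasing, right-continuous, integrable, and zero for $t\ge1$. Extending $f^y$ by zero outside $\xx$, we define the \emph{erosions} of $f$ and the penalty by
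\[
 e_s^y(x)=\inf_{B(x,s)}f^y,\qquad
 \Omega_\psi(f)=\int\!\!\int_\xx\Big(1-\sum_{y\in\yy}e_s^y(x)\Big)\,dx\,\pi(ds).
\]
The penalty is nonnegative and convex, and for a classifier it equals $\int_\xx\psi(m_c(x))\,dx$. The logarithmic profile corresponds to $\pi(ds)=ds/s$. The population and empirical objectives are
\[
 F_\la(f)=\E[1-f^Y(X)]+\la\Omega_\psi(f),\qquad
 \h F_\la(f)=\frac1n\sum_{i=1}^n\big(1-f^{Y_i}(X_i)\big)+\la\Omega_\psi(f).
\]
We want guarantees that do not degrade as the model grows. We therefore study
\[
 \ee_n(\la\psi)=\sup\big\{\rr(Df)-\rr_*\ :\ \h F_\la(f)\le\h F_\la(f_*)\big\}.
\]
This bounds the excess risk of every minimizer of $\h F_\la$ over every hypothesis class containing $f_*$.

\section{Analysis}\label{sec:analysis}

We first explain what replaces uniform approximation when the classes touch. We then describe the geometry of the Bayes rule and use it to compare the penalty of any hypothesis with that of $f_*$. Combined with a concentration bound, this comparison gives the main results. Assumptions \ref{it:margin}--\ref{it:regular} hold throughout.

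\subsection{Bias-variance for touching classes}

Kernel ridge regression is in general biased in our setting. Take a bounded continuous kernel $k$, and a point $b$ on the interface between two classes $y,y'$ with $k(b,b)>0$. The population solution satisfies $f_\la^y(b)=\int\rho(y\mid x)w(x)\,d\mu(x)$, where $w=(\Lambda+\la)^{-1}k(b,\cdot)$ and $\Lambda$ is the covariance operator. If $w$ vanished almost everywhere, we would have $\Lambda w=0$ and $w(b)=k(b,b)/\la>0$, contradicting continuity. Zero bias requires $f_\la^y(b)=f_\la^{y'}(b)$. This is a nontrivial linear constraint on $\rho$, which the hard margin does not imply.

We use the margin differently. For a hypothesis $f$, let
\[
 v(x)=1-f^{c_*(x)}(x)
\]
be the weight given to wrong classes. Since $v\ge1/2$ wherever $Df\ne c_*$, and by \ref{it:margin},
\begin{equation}\label{eq:sharp}
 \rr(Df)-\rr_*\le2\int v\,d\mu,\qquad \E[1-f^Y(X)]-\rr_*\ge\de\int v\,d\mu .
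\end{equation}
Thus the loss grows linearly as $f$ moves away from $f_*$. If the penalty can decrease at most linearly, the bias is zero for small $\la$. To control the variance, the same penalty must be large on the parts of $f$ that are too irregular to be estimated.

\subsection{Geometry of the Bayes rule}

Let $G_y$ be the open set where all members of $\Phi_y$ are positive, and let $G_0=\R^d\setminus\overline\xx$. We call $G_0,\dots,G_T$ the \emph{cells}, and we denote by $\Gamma$ the complement of their union. The \emph{singular set} $\Sigma\subset\Gamma$ consists of the points of some $K_y$ where at least two members of $\Phi_y$ vanish. We set
\[
 m(x)=\dist(x,\Gamma),\qquad \zeta(x)=\min\{1,\dist(x,\Sigma)\}.
\]

\begin{lem}\label{lem:geometry}
There is a constant $a\in(0,1/2)$ such that the following hold.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item For $0<t\le r\le1$ and $z\in\R^d$, we have $|\{m\le t\}|\lesssim t$ and $|\{\zeta\le t\}\cap B(z,r)|\lesssim t^2r^{d-2}$.
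\item $\Gamma\setminus\Sigma$ is a $C^2$ hypersurface with bounded curvature. The two balls of radius $2a\zeta(b)$ tangent to it at $b$ lie in two different cells.
\item If $x\in\xx\setminus\Gamma$ and $b$ is a nearest point to $x$ in $\Gamma$, then $m(x)\lesssim\zeta(b)$. In particular $b\notin\Sigma$.
\item If $b\in\Gamma$ and $B(b,r)\subset\xx$, then $B(b,r)$ contains two balls of radius $ar$ on which $c_*$ takes no common value.
\end{enumerate}
\end{lem}

\begin{proof}
By the implicit function theorem, $\Gamma$ and $\Sigma$ are covered by boundedly many bounded Lipschitz graphs, of codimension one and two respectively. This gives (a).

For $b\in\Gamma\cap K_y$, the smallest value at $b$ of a member of $\Phi_y$ is zero. Let $S(b)$ be the second smallest. We claim that $S(b)\asymp\zeta(b)$. Indeed, $S$ is the third smallest of the $T+q$ functions $\max_ig_i-g_j$ and $\phi_j$. It is therefore bounded, Lipschitz, and zero on $\Sigma$, so $S\lesssim\zeta$. For the converse we may assume $0<S(b)\le\eps_0$. Let $\phi,\chi\in\Phi_y$ satisfy $\phi(b)=0$ and $\chi(b)=S(b)$. Move from $b$ at unit speed within $\{\phi=0\}$, in the direction of steepest descent of $\chi$. While the path is in $K_y$, the function $\chi$ decreases at rate at least $\eps_0^2$. Hence a second member of $\Phi_y$ vanishes within time $S(b)/\eps_0^2$, and at the first such time the path is in $\Sigma$. This proves the claim.

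For (b), let $\phi$ be the only member of $\Phi_y$ vanishing at $b$. By the claim, the others are positive on $B(b,c\zeta(b))$. Within this ball, $\{\phi>0\}$ lies in $G_y$ and $\{\phi=0\}$ lies in $\Gamma$. The set $\{\phi<0\}$ lies in $G_{y'}$ if $\phi=g_y-g_{y'}$, and in $G_0$ otherwise. Since $\|\nabla\phi(b)\|\ge\eps_0$ and the Hessian is bounded, (b) follows from Taylor's formula.

For (c), the ball $B(x,m(x))$ lies in some $G_y$ with $y\in\yy$. Let $\nu=(x-b)/m(x)$. Some member of $\Phi_y$ vanishes at $b$. Being positive on the ball, it has gradient parallel to $\nu$. If $S(b)>\eps_0$, we are done because $m(x)\le1$. Otherwise, let $\chi$ be another member with $\chi(b)=S(b)$, and let $w$ be the direction of $\nabla\chi(b)$. Then $1-\langle\nu,w\rangle\ge\eps_0^2/2$. For $r\le m(x)$, the point $b+r(\nu-w)$ lies in the closure of the ball, so
\[
 0\le\chi(b+r(\nu-w))\le S(b)-\eps_0^3r/2+Cr^2 .
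\]
Taking $r=c\,m(x)$ gives $m(x)\lesssim S(b)\lesssim\zeta(b)$.

For (d), two scores $g_y,g_{y'}$ are maximal at $b$. Let $w$ be the direction of $\nabla(g_y-g_{y'})(b)$, and let $z_\pm\in B(b\pm tw,\theta t)$ with $\theta<1$ and $t\le r/2$. If $c_*(z_+)=c_*(z_-)=j$, then
\[
 0\le g_j(z_+)+g_j(z_-)-g_y(z_+)-g_{y'}(z_-)\le-\eps_0t+C(\theta t+t^2).
\]
This is false when $\theta$ and $t/r$ are small constants.
\end{proof}

Property (c) expresses that the classes meet at angles smaller than $180^\circ$. Near a junction, it makes $\zeta$ the only relevant length.

We will use normal coordinates. For $b\in\Gamma\setminus\Sigma$, let $\nu(b)$ be a unit normal and $L(b)=a\zeta(b)$. By (b), if $|t|<L(b)$, then $b$ is the unique nearest point to $b+t\nu(b)$ in $\Gamma$. Let $N$ be the set of these points. The Jacobian of $(b,t)\mapsto b+t\nu(b)$ is $J(b,t)=\prod_i(1-t\ka_i(b))$, where the $\ka_i$ are the principal curvatures. It is bounded for $|t|\le1$. Decreasing $a$, we have $1/2\le J\le2$ and $|\partial_tJ|\lesssim1$ for $|t|<L(b)$. Moreover,
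\begin{equation}\label{eq:offN}
 m(x)\ge a\zeta(x)/2\qquad\text{for }x\notin N .
\end{equation}
To see this, let $b$ be a nearest point to $x$. If $\zeta(b)\le\zeta(x)/2$, then $m(x)\ge\zeta(x)/2$ since $\zeta$ is $1$-Lipschitz. Otherwise $b\notin\Sigma$, and $x\notin N$ gives $m(x)\ge L(b)$.

\subsection{Penalty comparison}

It is convenient to treat the exterior as a class. Outside $\xx$ we set $c_*=0$, $f^0=1$ and $v=0$, and inside we set $f^0=0$. In this subsection, sums over $y$ include $y=0$. Let $\omega_sf=1-\sum_ye_s^y$. On $\xx$ this is the integrand of the penalty, and outside $\xx$ it does not depend on $f$. By Lemma~\ref{lem:geometry}(d), $c_*$ is constant on a ball exactly when the ball misses $\Gamma$. Hence $\omega_sf_*=\I\{m<s\}$, and $\Omega_\psi(f_*)<\infty$ by Lemma~\ref{lem:geometry}(a).

We define the \emph{openings} of $f$ and its \emph{uncovered weight} at scale $s$ by
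\[
 o_s^y(x)=\sup_{z\in B(x,s)}e_s^y(z),\qquad u_s=1-\sum_yo_s^y .
\]
We have $e_s^y\le o_s^y\le f^y$, and each set $\{o_s^y>t\}$ is a union of balls of radius $s$. Since a ball is a union of balls of any smaller radius, $u_s$ is non-decreasing in $s$. For a classifier, $u_s$ indicates the points that belong to no ball of radius $s$ on which the decision is constant.

We treat separately the scales below and above the distance to the singular set.

\begin{lem}\label{lem:small}
There is a constant $\gamma\in(0,1/4]$ such that, for $b\in\Gamma\setminus\Sigma$, $L=L(b)$ and $s<\gamma L$,
\[
 \int_{-L}^L(\omega_sf-\omega_sf_*)J\,dt\ \ge\ \frac12\int_{-L}^Lu_sJ\,dt-\frac{Cs}L\int_{-L}^LvJ\,dt ,
\]
where all functions are evaluated at $b+t\nu(b)$.
\end{lem}

\begin{proof}
Let $y_-$ and $y_+$ be the values of $c_*$ for $t<0$ and $t>0$, and let $\xi(t)=\min\{1,2-2|t|/L\}$. Define
\[
 \Theta_{y_-}(t)=t+s\xi(t),\qquad\Theta_{y_+}(t)=t-s\xi(t),
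\]
and let $\Theta_y$ be the identity for the other classes. These are increasing bijections of $(-L,L)$ with $|\Theta_y'-1|\le2s/L\le1/2$. For every bounded Borel function $\varphi$,
\[
 \int(\varphi\circ\Theta_y)J\,dt=\int\varphi\,j_yJ\,dt,\qquad j_y(\Theta_y(t))=\frac{J(b,t)}{J(b,\Theta_y(t))\,\Theta_y'(t)} .
\]
Here $|j_y-1|\le Cs/L$, and we choose $\gamma$ so that $C\gamma\le1/2$.

If we define the maps with $s'<s$ in place of $s$, they move points by less than $s$, so $e_s^y\le o_s^y\circ\Theta_y$. As $s'\uparrow s$, the weights converge to $j_y$ boundedly and almost everywhere. Therefore $\int e_s^yJ\,dt\le\int o_s^yj_yJ\,dt$. On the other hand, $m=|t|$ on the segment, so the erosion of $f_*^y$ equals $f_*^y\circ\Theta_y$ almost everywhere. It follows that
\[
 \int(\omega_sf-\omega_sf_*)J\,dt\ge\sum_y\int(f_*^y-o_s^y)j_yJ\,dt
 \ge\int u_sJ\,dt-\frac{Cs}L\int\sum_y|f_*^y-o_s^y|J\,dt .
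\]
To conclude, note that $\sum_y|f_*^y-o_s^y|=u_s+2\sum_{y\ne c_*}o_s^y\le u_s+2v$.
\end{proof}

We separate the two ranges of scales by the function
\[
 \sigma(x)=\gamma L(b)\ \text{ if }x=b+t\nu(b)\text{ with }|t|<L(b),\qquad\sigma(x)=m(x)\ \text{ if }x\notin N .
\]
In the first case $\zeta(b)/2\le\zeta(x)\le2\zeta(b)$. Together with \eqref{eq:offN}, this gives $\sigma>a_1\zeta$ outside $\Sigma$, where $a_1=\gamma a/4$.

The next lemma bounds what a hypothesis can gain on balls where $c_*$ is not constant. At a large scale $s$, the gain is charged only to errors at distance about $s$ from $\Sigma$. Each error is therefore charged at a bounded number of dyadic scales.

\begin{lem}\label{lem:large}
For every $s\in(0,1]$,
\[
 \int_{\xx\cap\{m<s\}}\sum_ye_s^y\,dx\lesssim\int v\,dx,\qquad
 \int_{\xx\cap\{m<s,\ \sigma\le s\}}\sum_ye_s^y\,dx\lesssim\int_{\{cs\le\zeta\le Cs\}}v\,dx .
\]
\end{lem}

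\begin{proof}
Fix $x\in\xx\setminus\Gamma$ with $t=m(x)<s$. We may assume $B(x,s)\subset\xx$, since otherwise the integrand is zero. If $z,z'\in B(x,s)$ and $c_*(z)\ne c_*(z')$, then
\begin{equation}\label{eq:two}
 \sum_ye_s^y(x)\le\sum_{y\ne c_*(z)}f^y(z)+f^{c_*(z)}(z')\le v(z)+v(z').
\end{equation}
Let $b$ be a nearest point to $x$ in $\Gamma$. By Lemma~\ref{lem:geometry}(c), $x=b\pm t\nu(b)$ and $t\lesssim L(b)$. Note that $B(b,s-t)\subset B(x,s)$.

Suppose first that $s-t\ge L(b)$. Then $s-t\asymp s$, and $\zeta\lesssim s$ on $B(x,s)$. Lemma~\ref{lem:geometry}(d) gives two balls of radius $a(s-t)$ inside $B(x,s)$ with no common value of $c_*$. By Lemma~\ref{lem:geometry}(a), $\zeta\ge cs$ on at least half of each. Averaging \eqref{eq:two} over these two parts,
\[
 \sum_ye_s^y(x)\lesssim s^{-d}\int_{B(x,s)}v(z)\,\I\{cs\le\zeta(z)\le Cs\}\,dz .
\]
Integrating in $x$ gives both bounds for the points in this case.

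Suppose now that $s-t<L(b)$. By Lemma~\ref{lem:geometry}(b), we can apply \eqref{eq:two} to $z_\pm=b\pm\frac{s-t}2\nu(b)$, which lie in $N$. By the area formula and the bounds on $J$, the points in this case contribute at most
\[
 C\int_{\Gamma\setminus\Sigma}\int_{0<s-t<L(b)}\big(v(z_+)+v(z_-)\big)\,dt\,db
 \lesssim\int_{\Gamma\setminus\Sigma}\int_{-L(b)}^{L(b)}v(b+r\nu(b))\,dr\,db\lesssim\int_Nv\,dx ,
\]
where $db$ is surface measure. Finally, $\sigma(x)\ge\gamma L(b)$: equality holds if $x\in N$, and otherwise $\sigma(x)=t\ge L(b)$. So if $\sigma(x)\le s$, then $\gamma L(b)\le s<t+L(b)\lesssim L(b)$. In that case $\zeta(z_\pm)\asymp s$, and $v$ can be replaced by $v\,\I\{cs\le\zeta\le Cs\}$ in the last display.
\end{proof}

We measure the growth of a profile by
\[
 A=A(\psi)=\sup_{t>0}\big(\psi(t)-\psi(2t)\big)=\sup_{t>0}\pi((t,2t]).
\]
For the logarithm, $A=\log2$.

\begin{prop}\label{prop:comparison}
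Suppose $A<\infty$. For every hypothesis $f$ and every Borel function $r:\xx\to(0,1]$ with countably many values,
\[
 \Omega_\psi(f)-\Omega_\psi(f_*)\ \ge\ \frac12\int_\xx\big[\psi(r(x))-\psi(a_1\zeta(x))\big]_+u_{r(x)}(x)\,dx-CA\int v\,dx .
\]
\end{prop}

\begin{proof}
The left-hand side is the integral of $\omega_sf-\omega_sf_*$ against $dx\,\pi(ds)$ over $\R^d\times(0,1]$. The negative part is integrable because $\Omega_\psi(f_*)<\infty$. We split the domain into three regions.

On $\{x\in N,\ s<\sigma(x)\}$ we use normal coordinates and Lemma~\ref{lem:small}. Since $\int_{(0,L]}s\,\pi(ds)\le2AL$, the negative terms add up to at most $CA\int v\,dx$.

On $\{x\notin N,\ s<\sigma(x)\}$ we have $\omega_sf_*=0$, and the integrand is $\omega_sf\ge u_s$.

On $\{s\ge\sigma(x)\}$ the integrand is negative only if $x\in\xx$ and $m(x)<s$, and then it equals $-\sum_ye_s^y$. By Lemma~\ref{lem:large}, this region contributes at least
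\[
 -C\int v(z)\,\pi(\{s:cs\le\zeta(z)\le Cs\})\,dz\ge-CA\int v\,dx .
\]

In the first two regions we keep the positive term $u_s(x)/2$ only for $x\in\xx$ and $r(x)<s\le a_1\zeta(x)$. There $s<\sigma(x)$ and $u_s(x)\ge u_{r(x)}(x)$, which gives the claim.
\end{proof}

If $\psi$ is unbounded, a small enough $r$ makes the weight of $u_r$ as large as we like, whatever the value of $\la$. The penalty then pays for all the labels that could be memorized on the uncovered part. Only the openings remain to be estimated.

\subsection{Uniform concentration}

We use the following theorem of Bronshtein \cite{bronshtein}. The convex functions on $[-1,1]^k$ that are bounded by $C$ and $C$-Lipschitz have an $\eta$-net in the supremum norm of cardinality at most $\exp(C'\eta^{-k/2})$, for $\eta\le1$, where $C'$ depends only on $C$ and $k$.

\begin{lem}\label{lem:entropy}
Let $Q$ be a cube of side $s$, and let $\eta\in(0,1]$. There is a family of at most $\exp(C\eta^{-(d-1)/2})$ Borel sets such that, for every union $V$ of balls of radius $s$, some member $V'$ satisfies $V'\subset V\cap Q$ and $|(V\cap Q)\setminus V'|\lesssim\eta s^d$.
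\end{lem}

\begin{proof}
By scaling, let $s=1$. The centers of the balls meeting $Q$ are covered by boundedly many balls of radius $1/2$. Taking unions, it suffices to treat the case where all centers lie in a nonempty set $Z\subset B(0,1/2)$. Then $V$ is star-shaped, with radial function
\[
 R(\theta)=\sup_{z\in Z}\Big(\langle z,\theta\rangle+\sqrt{1-\|z\|^2+\langle z,\theta\rangle^2}\Big),\qquad\|\theta\|=1 .
\]
Parametrize the directions by the $2d$ faces of $[-1,1]^d$. In each chart $w\in[-1,1]^{d-1}$, the functions under the supremum have uniformly bounded $C^2$ norms. Hence $R+C\|w\|^2$ is convex, bounded and Lipschitz. Subtracting $C\|w\|^2+\eta$ from the elements of Bronshtein's net, we approximate $R$ from below within $2\eta$. The corresponding star-shaped sets, intersected with $Q$, form the family.
\end{proof}

Split $\xx\setminus\Sigma$ into the layers $\xx_k=\{x\in\xx:2^{-k-1}<\zeta(x)\le2^{-k}\}$, $k\ge0$, and fix radii $0<s_k\le2^{-k}$. Let $\mathcal V$ be the family of subsets of $\xx\setminus\Sigma$ that coincide on each $\xx_k$ with a union of balls of radius $s_k$. Set
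\[
 \eps_n=\sum_{k\ge0}4^{-k}\eta_k,\qquad\eta_k=\min\big\{1,(ns_k^d)^{-2/(d+1)}\big\}.
\]
By dominated convergence, $\eps_n\to0$ for any choice of the radii.

\begin{lem}\label{lem:deviation}
Fix $y\in\yy$, $\theta\in(0,1]$ and $\tau>0$, and let $Z_V=\I\{Y\ne y\}(\I_V(X)-f_*^y(X))$. With probability at least $1-e^{-\tau}$, the empirical means $\h Z_V$ satisfy
\[
 \h Z_V\ge\E Z_V-\theta\,\|\I_V-f_*^y\|_{L^1(\mu)}-\frac{C\eps_n+\tau/n}\theta\qquad\text{for all }V\in\mathcal V .
\]
\end{lem}

\begin{proof}
By Lemma~\ref{lem:geometry}(a), $\xx_k$ is covered by $C4^{-k}s_k^{-d}$ cubes of side $s_k$. If $ns_k^d\le1$, we approximate $V\cap\xx_k$ by the empty set. Otherwise we apply Lemma~\ref{lem:entropy} to each cube with $\eta=\eta_k$, intersect with $\xx_k$, and note that $\eta_k^{-(d-1)/2}=ns_k^d\eta_k$. We obtain a family of at most $\exp(Cn\eps_n)$ sets such that every $V\in\mathcal V$ contains a member $V'$ with $\mu(V\setminus V')\lesssim\eps_n$.

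Since $e^t\le1+t+t^2$ for $|t|\le1$, we have $\E e^{-\theta Z_{V'}}\le\exp(-\theta\,\E Z_{V'}+\theta^2\,\E Z_{V'}^2)$. Moreover, $\E Z_{V'}^2\le\|\I_{V'}-f_*^y\|_{L^1(\mu)}$. Markov's inequality and a union bound give the claim for all members $V'$. It extends to $V$ because $Z_V\ge Z_{V'}$ and $\mu(V\setminus V')\lesssim\eps_n$.
\end{proof}

\begin{prop}\label{prop:basic}
Suppose $\psi$ is unbounded, $A<\infty$ and $0<\la\le c\de/A$. Choose the radii so that
\begin{equation}\label{eq:radii}
 \psi(s_k)-\psi(a_12^{-k-1})\ge2p_1/\la .
\end{equation}
Then, with probability at least $1-Te^{-\tau}$, every hypothesis $f$ satisfies
\[
 \h F_\la(f)-\h F_\la(f_*)\ge\frac\de4\int v\,d\mu-\frac C\de\Big(\eps_n+\frac\tau n\Big).
\]
\end{prop}

\begin{proof}
On $\xx_k$, set $o^y=o^y_{s_k}$ and $u=u_{s_k}=1-\sum_{y\in\yy}o^y$. Let
\[
 U=\int u\,d\mu,\qquad W=\int\sum_{y\ne c_*}o^y\,d\mu .
\]
Since $v\le1-o^{c_*}$, we have $\int v\,d\mu\le U+W$. Proposition~\ref{prop:comparison} and \eqref{eq:radii} give
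\begin{equation}\label{eq:pen}
 \la\big(\Omega_\psi(f)-\Omega_\psi(f_*)\big)\ge U-\frac{C\la A}{p_0}(U+W)\ge U-\frac\de2(U+W).
\end{equation}
For the loss, $1-f^Y(X)\ge\sum_{y\ne Y}o^y(X)$. So the loss of $f$ minus the loss of $f_*$ is at least
\[
 Z=\sum_{y\in\yy}\I\{Y\ne y\}\big(o^y(X)-f_*^y(X)\big).
\]
Write $\rho_y=\rho(y\mid\cdot)$ and $\rho_*=\max_y\rho_y$, and note that $\rho_*\ge\de$. By \ref{it:margin},
\[
 \E Z=\int\Big(\sum_{y\ne c_*}(\rho_*-\rho_y)o^y-(1-\rho_*)u\Big)d\mu\ge\de W-(1-\de)U .
\]
The sets $\{o^y>t\}$ belong to $\mathcal V$. We apply Lemma~\ref{lem:deviation} to them with $\theta=\de/8$, integrate over $t\in(0,1)$, and sum over $y$. Since $\sum_y\|o^y-f_*^y\|_{L^1(\mu)}=U+2W$, the empirical mean of $Z$ is at least
\[
 \de W-(1-\de)U-\frac\de4(U+W)-\frac C\de\Big(\eps_n+\frac\tau n\Big).
\]
Adding \eqref{eq:pen} proves the claim.
\end{proof}

\subsection{Main results}

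We now specialize to the profile $\psi(t)=\log(1/t)$ on $(0,1]$.

\paragraph{Zero bias and minimax rate.}
Our first theorem holds on a whole interval of parameters that does not depend on $n$.

\begin{thm}\label{thm:main}
Assume \ref{it:margin}--\ref{it:regular}, and let $\psi$ be the logarithmic profile. There is $\la_*=c\de$ such that the following holds for every $0<\la\le\la_*$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $f_*$ minimizes $F_\la$, and every minimizer equals $f_*$ almost everywhere.
\item For every $\tau>0$, with probability at least $1-Te^{-\tau}$, every hypothesis $f$ satisfies
\[
 \rr(Df)-\rr_*\le\frac8\de\big(\h F_\la(f)-\h F_\la(f_*)\big)+\frac C{\de^2}\Big(e^{4p_1/\la}\,n^{-2/(d+1)}+\frac\tau n\Big).
\]
In particular, $\E\,\ee_n(\la\psi)\lesssim\de^{-2}e^{4p_1/\la}\,n^{-2/(d+1)}$.
\end{enumerate}
\end{thm}

\begin{proof}
By \eqref{eq:sharp} and Proposition~\ref{prop:comparison}, $F_\la(f)-F_\la(f_*)\ge(\de-C\la)\int v\,d\mu$. This proves (a). For (b), the radii $s_k=a_12^{-k-2}e^{-2p_1/\la}$ satisfy \eqref{eq:radii}, and
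\begin{equation}\label{eq:epsn}
 \eps_n\le n^{-2/(d+1)}\sum_{k\ge0}4^{-k}s_k^{-2d/(d+1)}\lesssim e^{4p_1/\la}\,n^{-2/(d+1)}\sum_{k\ge0}2^{-2k/(d+1)} .
\end{equation}
The series converges. The inequality in (b) now follows from Proposition~\ref{prop:basic} and \eqref{eq:sharp}, and the bound in expectation follows by integrating the tail.
\end{proof}

\paragraph{Exponential rates.}
When the classes touch, no method converges exponentially in the minimax sense (Proposition~\ref{prop:minimax}). The exponential behavior found in \cite{source} survives at any fixed distance from the boundary.

\begin{thm}\label{thm:exp}
In the setting of Theorem~\ref{thm:main}, possibly with a smaller constant in $\la_*$, let $\la\le\la_*$ and $h\in(0,1]$. With probability at least
\[
 1-T\exp\big(Ce^{4p_1/\la}\,n^{(d-1)/(d+1)}-c\,\de\la h^dn\big),
\]
every $f$ with $\h F_\la(f)\le\h F_\la(f_*)$ satisfies $Df(x)=c_*(x)$ at every $x\in\xx$ with $m(x)\ge h$.
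\end{thm}

\begin{proof}
Write $\pi=\pi'+\pi''$, where $\pi''$ is the restriction of $\pi$ to $(h/4,h/2]$. Its mass is $\log2$, so the radii chosen above still satisfy \eqref{eq:radii} for the profile of $\pi'$. We apply Proposition~\ref{prop:basic} to that profile.

Suppose $Df(x)\ne c_*(x)$ and $m(x)\ge h$, and let $s\in(h/4,h/2]$. Every $z\in B(x,s)$ has $m(z)\ge s$ and $c_*(z)=c_*(x)$. Also $e_s^{c_*(x)}(z)\le f^{c_*(x)}(x)\le1/2$, so $\omega_sf(z)\ge1/2-v(z)$. With the first bound of Lemma~\ref{lem:large}, this gives
\[
 \int_\xx(\omega_sf-\omega_sf_*)\,dz\ge ch^d-C\int v\,d\mu .
\]
We integrate against $\la\pi''$ and add the inequality of Proposition~\ref{prop:basic}. For $\la\le c\de$, the terms in $v$ have a nonnegative sum. Hence
\[
 \h F_\la(f)-\h F_\la(f_*)\ge c\la h^d-\frac C\de\Big(\eps_n+\frac\tau n\Big).
\]
The right-hand side is positive for $\tau=c'\de\la h^dn-n\eps_n$ with $c'$ small. If this $\tau$ is not positive the statement is trivial, and otherwise it follows from \eqref{eq:epsn}.
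\end{proof}

\paragraph{Hypothesis classes and computation.}
By Theorem~\ref{thm:main}(b), a hypothesis class need not contain $f_*$. It suffices that it contain a hypothesis whose objective is nearly as small. For example, take a grid of mesh $1/n$, and let $c_n$ assign to each grid cube one of the values that $c_*$ takes on it. Then $c_n=c_*$ on $\{m>\sqrt d/n\}$, and so $m_{c_n}\ge m-\sqrt d/n$. Also, $m_{c_n}$ is at least the minimum of $m$ and the distance to the faces of the grid. We use the first bound on $\{m>2\sqrt d/n\}$ and the second on its complement. With Lemma~\ref{lem:geometry}(a), this gives
\[
 \E\big[\h F_\la(c_n)-\h F_\la(f_*)\big]\lesssim\frac{\log(en)}n\lesssim n^{-2/(d+1)} .
\]
The same rate therefore holds for the minimizer over any class containing $c_n$, however large.

In particular, one may minimize over all hypotheses that are constant on the grid cubes. For these, the penalty is a nonnegative combination of terms $1-\sum_y\min_{Q\in\mathcal Q}f^y(Q)$, where $\mathcal Q$ is the set of cubes met by some ball. Whether $B(x,s)$ meets a given cube is decided by boundedly many quadratic inequalities in $(x,s)$. By the bound on sign patterns of polynomials \cite{warren}, there are $n^{O(d^2)}$ such sets $\mathcal Q$. In fixed dimension, the estimator is thus the solution of a linear program of polynomial size.

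\section{A three-class example}\label{sec:example}

We now show that neither the rate nor the conditions on the profile can be improved. Let $X$ be uniform on $\xx=(-1,1)^d$, and let $c_*$ be the linear classifier with scores
\[
 g_1(x)=x_1/3,\qquad g_2(x)=x_2,\qquad g_3(x)=-x_2 .
\]
The label is $c_*(X)$ with probability $1/2$, and each other class with probability $1/4$. We call this distribution $P_0$. It satisfies \ref{it:margin}--\ref{it:regular} with $\de=1/4$. In the plane $(x_1,x_2)$, class $1$ is the wedge $|x_2|<x_1/3$, and classes $2$ and $3$ lie above and below it. All three angles are smaller than $180^\circ$. So there is a constant $C_0$ such that
\begin{equation}\label{eq:corner}
 \text{a ball of radius $s>C_0t$ on which $c_*$ is constant does not meet }\{x_1^2+x_2^2<9t^2\}.
\end{equation}
In the next two lemmas the data follow $P_0$, and $\la$ is absorbed into $\psi$. For a classifier, the erosion of a class is the set of centers of the balls of radius $s$ that it contains. The penalty at scale $s$ is $|\xx|$ minus the total volume of the erosions.

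First, a profile that grows too fast cuts off the tip of the wedge.

\begin{lem}\label{lem:tip}
If $\int_{(0,t]}s\,\pi(ds)\ge2t$ for some $t\le1/8$, then $\E\,\ee_n(\psi)\ge t^2/24$ for every $n$.
\end{lem}

\begin{proof}
Let $\ell=2t$. Let $c$ agree with $c_*$ on $\{x_1\ge\ell\}$, and on $\{x_1<\ell\}$ let it predict $2$ or $3$ according to the sign of $x_2$. It differs from $c_*$ on a set of probability $\ell^2/12$, so its excess risk is $t^2/12$.

Each erosion is the product of a planar set and a cube of volume $(2-2s)^{d-2}$. In the plane, the erosion of class $1$ loses at most the triangle $\{x_1<\ell+s,\ |x_2|\le x_1/3-s\}$, of area $(\ell-2s)_+^2/3$. The erosions of classes $2$ and $3$ lose nothing. For $s\le t$, they gain the set $\{0<x_1<\ell-s,\ s<|x_2|<s+x_1/3\}$, of area $(\ell-s)^2/3$. The net gain in volume is thus nonnegative for all $s$, and at least $s(2\ell-3s)/3\ge s\ell/6$ for $s\le t$. Hence $\Omega_\psi(c)\le\Omega_\psi(c_*)-\ell^2/6$.

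By Markov's inequality, with probability at least $1/2$ the two classifiers differ on at most a fraction $\ell^2/6$ of the sample. On this event the objective of $c$ is at most that of $c_*$.
\end{proof}

Second, a profile that grows too slowly lets the boundary follow the noise near the junction. Write $x'=(x_1,x_3,\dots,x_d)$ and $R_t=(-2t,-t)\times(-1/2,1/2)^{d-2}$. Fix a smooth function $H_0\ge0$, not identically zero, supported in $(0,1)^{d-1}$, whose Hessian has norm at most $1$. Given $\ka>0$, a \emph{bump} is a set $\{0\le x_2<\ka w^2H_0((x'-z)/w)\}$, where $w$ is chosen so that it has probability $1/n$. Its height $h$ satisfies
\[
 h\asymp\ka^{(d-1)/(d+1)}\,n^{-2/(d+1)} .
\]
For $n$ large, we can place $M\asymp nth$ bumps over disjoint cubes of side $w$ in $R_t$. For any subfamily of them, let $H$ be the sum of the height functions. Let $c_H$ equal $3$ on $\{0\le x_2<H(x')\}$ and $c_*$ elsewhere.

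\begin{lem}\label{lem:bumps}
There are $c_0,c_1>0$, depending only on $d$, with the following property. Let $t\le1/8$, $\ka\ge1/t$ and $n\ge n_0(t,\ka)$. If $\int_{(0,C_0t]}\min\{1,\ka s\}\,\pi(ds)\le c_0$, then
\[
 \E\,\ee_n(\psi)\ge c_1\,t\,\ka^{(d-1)/(d+1)}\,n^{-2/(d+1)} .
\]
\end{lem}

\begin{proof}
Take $n$ so large that $h\le t$. In passing from $c_*$ to $c_H$, only the erosion of class $2$ can lose points, and by \eqref{eq:corner} it does so only for $s\le C_0t$. Define
\[
 H^+(x')=\sup_{\|z\|<s}\big(H(x'+z)+\sqrt{s^2-\|z\|^2}\big),\qquad
 H^-(x')=\inf_{\|z\|<s}\big(H(x'+z)-\sqrt{s^2-\|z\|^2}\big).
\]
The lost points lie in $\xx\cap\{s\le x_2\le H^+(x')\}$. For $s\le C_0t$, this set has volume at most $Cth$.

For $s\le1/(2\ka)$ the loss is almost compensated. Since $s\le t/2$, the erosion of class $3$ gains the set $\{x'\in R_t,\ -s<x_2<H^-(x')\}$. The Hessian of $H$ has norm at most $\ka$. Taylor's formula and $\sqrt{s^2-\|z\|^2}\le s-\|z\|^2/(2s)$ give
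\[
 H^+-s\le H+s\|\nabla H\|^2,\qquad H^-+s\ge H-s\|\nabla H\|^2 .
\]
Moreover, $\|\nabla H\|^2\le2\ka H\le2\ka h$ because $H\ge0$. So the net loss is at most $4\ka sht$. Combining the two ranges of $s$,
\[
 \Omega_\psi(c_H)-\Omega_\psi(c_*)\lesssim th\int_{(0,C_0t]}\min\{1,\ka s\}\,\pi(ds)\le c_0th .
\]

Now select the bumps that contain exactly one sample point, with label $3$. Each bump is selected with probability at least $1/(4e)$. Therefore, with probability at least $1/(8e)$, the number $M'$ of selected bumps is at least $M/(8e)$. On this event, $c_H$ lowers the training error by $M'/n\gtrsim th$. For $c_0$ small, this exceeds the increase of the penalty. The excess risk of $c_H$ is $M'/(4n)\gtrsim th$.
\end{proof}

The same bumps give the minimax lower bound, by the standard argument for smooth boundaries \cite{MT95,MT99}.

\begin{prop}\label{prop:minimax}
For every large $n$ and every learning rule $\h c$, there is a three-class distribution satisfying \ref{it:margin}--\ref{it:regular}, with parameters independent of $n$, for which $\E\,\rr(\h c)-\rr_*\gtrsim n^{-2/(d+1)}$.
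\end{prop}

\begin{proof}
Take $t=1/8$ and $\ka=1$, and select each bump independently with probability $1/2$. Replacing $g_3$ by $g_3+2H$ in the definition of $P_0$ gives a distribution with Bayes rule $c_H$. The $C^2$ norm of $H$ is bounded and its $C^1$ norm tends to zero, so \ref{it:regular} holds with uniform parameters. A given bump contains no sample point with probability $(1-1/n)^n\ge1/4$. In that case, given the sample, its Bayes label is $2$ or $3$ with equal probability. The average excess risk is thus at least $\de M/(8n)\gtrsim n^{-2/(d+1)}$.
\end{proof}

We can now identify the penalties that avoid the trade-off.

\begin{thm}\label{thm:iff}
For a profile $\psi$, the following are equivalent.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $\psi$ is unbounded and $\sup_{t>0}(\psi(t)-\psi(2t))<\infty$.
\item For every distribution satisfying \ref{it:margin}--\ref{it:regular}, with any number of classes, there is $\la_*>0$ such that $\E\,\ee_n(\la\psi)\to0$ for every $0<\la\le\la_*$.
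\item Under $P_0$, there is some $\la>0$ such that $\E\,\ee_n(\la\psi)\to0$.
\end{enumerate}
\end{thm}

\begin{proof}
Assume (a). Proposition~\ref{prop:basic} and \eqref{eq:sharp} give $\E\,\ee_n(\la\psi)\lesssim\de^{-2}(\eps_n+1/n)\to0$ for $\la\le c\de/A$. This is (b), which clearly implies (c).

Assume (c). By Lemma~\ref{lem:tip}, $\la\pi((t/2,t])\le4$ for all $t\le1/8$, and so $A<\infty$. Suppose that $\psi$ is bounded, so that $\pi((0,t])\to0$ as $t\to0$. Let $E_t=\xx\cap\{x_1^2+x_2^2<t^2\}$. Let $c$ equal $c_*$ outside $E_t$, reproduce the labels of the sample points in $E_t$, and differ from $c_*$ on the rest of $E_t$. By \eqref{eq:corner},
\[
 \Omega_\psi(c)-\Omega_\psi(c_*)\lesssim t^2\,\pi((0,C_0t]).
\]
The training error decreases by an amount that converges to $\mu(E_t)/2\asymp t^2$. For a small fixed $t$, we thus have $\h F_\la(c)\le\h F_\la(c_*)$ with probability tending to one. The excess risk of $c$ is $\mu(E_t)/4$, which contradicts (c).
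\end{proof}

One might hope to repair other penalties by tuning their strength and their scale. Our last result shows that a tuning which attains the minimax rate must recreate the same kind of profile in the limit.

\begin{thm}\label{thm:tuning}
Let $\psi_n$ be any sequence of profiles such that $\E\,\ee_n(\psi_n)\le Bn^{-2/(d+1)}$ under $P_0$, for some $B<\infty$. Then every subsequence has a further subsequence along which $\psi_n-\psi_n(1/8)$ converges almost everywhere on $(0,1/8)$ to a non-increasing function $\psi$. This limit is unbounded, and $\psi(t)-\psi(2t)\le4$ for $t<1/16$.
\end{thm}

\begin{proof}
Consider the measures $\varpi_n(ds)=s\,\pi_n(ds)$ on $[0,1/8]$. By Lemma~\ref{lem:tip}, for each $t\le1/8$ we have $\varpi_n([0,t])<2t$ for all large $n$. So we may pass to a subsequence converging weakly to a measure $\varpi$. It satisfies $\varpi([0,t])\le2t$ for $t<1/8$, and in particular it has no atom at $0$. The functions $\psi_n-\psi_n(1/8)$ converge to $\psi(t)=\int_{(t,1/8]}s^{-1}\varpi(ds)$ at its continuity points, and $\psi(t)-\psi(2t)\le\varpi([0,2t])/t\le4$.

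Given a small $t$, choose $\ka\ge1/t$ with $c_1t\ka^{(d-1)/(d+1)}>B$. By Lemma~\ref{lem:bumps}, for all large $n$,
\[
 \int\I\{s\le C_0t\}\min\{1/s,\ka\}\,\varpi_n(ds)>c_0 .
\]
The integrand is bounded and upper semicontinuous, so its integral against $\varpi$ is at least $c_0$. As $\varpi(\{0\})=0$, we get $\psi(0+)\ge\psi(C_0t)+c_0$ for every small $t$. This forces $\psi(0+)=\infty$.
\end{proof}

For instance, every such limit of the profiles $\la_n\I\{t<r_n\}$ or $\la_n(r_n-t)_+$ is bounded. For fixed $\alpha\in(0,1)$, every such limit of $\la_n(t^{-\alpha}-1)_+$ either vanishes or has unbounded increments $\psi(t)-\psi(2t)$. None of these families attains $\E\,\ee_n\lesssim n^{-2/(d+1)}$, for any choice of $\la_n$ and $r_n$.

\section{Conclusions}\label{sec:conclusions}

A hard margin can remove the bias-variance trade-off even when the classes touch and a boundary has to be estimated. One convex objective, the same for every sample size, is exactly minimized by the Bayes rule and attains the minimax rate without any restriction on the size of the model. The junctions of a multiclass problem decide which penalties of the geometric margin can do this. The profile must be unbounded to prevent memorization, and it must grow by a bounded amount at each dyadic scale to avoid bias.

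Our results have several limits. The constant in Theorem~\ref{thm:main} is exponential in $1/\la$, so optimality refers only to the dependence on $n$. The penalty uses the support of the marginal, and the linear program is large. The converse statements concern the uniform quantity $\ee_n$, and they do not exclude that another penalty works on a suitably restricted hypothesis class. Finally, we have not treated smooth losses, or decision regions with re-entrant corners, such as those of general ReLU networks. It would be interesting to know whether a fixed and tractable convex regularizer can be both unbiased and rate optimal in those cases.

\end{document}
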